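# The Backlog–Replacement Tradeoff in Joint Compute-Caching-Communication Control: A Square-Root Storage Threshold for Single-Database Services

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cache-enabled edge networks can carry more traffic by rotating among database placements. Cai, Llorca, Tulino and Molisch achieved virtual queue backlog $O(T)$ at replacement rate $O(1/T)$, using a policy that may reload every cache in every frame. We study how far the product of backlog and replacement rate can be reduced in their model, with a directed network, bounded i.i.d. arrivals, and requests routed upon arrival. Consider $n$ caches, $\Theta(n^2)$ nodes and links, unit-size databases, and services that each read one database. Suppose the demand is supportable with at most $r$ cached copies of each database, where $3\le r\le n$ and $n$ is large. If each cache has spare room for at most $\sqrt r/60$ databases, the worst-case product is $r^{\Theta(n)}$, and full reloading is order-optimal on the hard instances. With spare room for $11\sqrt r$ databases, the product falls to $O(rn^4)$, whatever the catalog size. If a service may read two databases, the product can be linear in the catalog size even when a constant fraction of the cache is spare.

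**Index Terms**—Data-intensive services, caching, database replacement, network control, discrepancy, lower bounds.

## 1 Introduction

Data-intensive services, such as augmented reality, combine live streams with objects read from databases cached at the network edge. When storage is scarce, it can happen that no single placement carries the demand, even if the demand is stationary. The network must then rotate among several placements. Each rotation costs downloads, and postponing it lets queues grow.

Cai, Llorca, Tulino and Molisch [1] studied this problem in a joint model of computation, caching and communication. They supported every point inside their stability region with virtual queue backlog $O(T)$ and replacement rate $O(1/T)$. Their policy redraws the whole placement every $T$ slots. Its rate is bounded by $|\mathcal V|\sum_kF_k/T$, where $\mathcal V$ is the node set and $F_k$ is the size of database $k$ [1, Proposition 3 and Appendix D].

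This bound grows with the entire catalog. We ask whether so much data must move, and whether a little unused cache space helps. When each service reads one database, the worst-case answer changes once the spare space is of the order of the square root of the number of copies of a database.

### 1.1 Related Works

#### 1.1.1 Network Control and Reconfiguration

Throughput-optimal control of service chains was developed in [2], [3], and was recently extended to service graphs in [4]. Wang et al. [5] accounted for the delay and cost of reconfiguring resources. The closest result to ours is the tradeoff of [1]. We know of no earlier converse for it, nor of an improvement in its dependence on the catalog.

#### 1.1.2 Discrepancy

Rounding with small additive errors goes back to Beck and Fiala [6] and Spencer [7]. We use the bit-by-bit method of Lovász, Spencer and Vesztergombi [8]. The dependence on $\sqrt r$ in our upper bounds comes from the proof of the Komlós conjecture by Guo, Fang and Lu [9], which Karingula and Lovett [10] simplified. Hadamard matrices are the classical source of square-root lower bounds.

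#### 1.1.3 Distant Integer Solutions

Alon and Vu [11] constructed very ill-conditioned 0/1 matrices and very large indecomposable hypergraphs. Chains of multiplications give exponential lower bounds on sensitivity and on Graver bases [12], [13]. Those results concern constraints that hold exactly. Here the distance between solutions must survive a violation of every constraint by an amount of the order of the discrepancy.

For our bound without spare storage, we use the Steinitz argument of [14], [15] and the relation between Graver bases and polytope edges [16]. Sanders et al. [17] earlier used integer programming sensitivity to limit migration in scheduling.

### 1.2 Our Contributions

We work in the model of [1], with bounded i.i.d. arrivals and requests routed upon arrival. Let $R$ count the nodes and links. Suppose that the $K$ databases have unit size and that the demand is supportable with $r$ copies of each. Give each of the $n$ caches spare room $h$. The *tradeoff coefficient* is the limiting product of virtual queue backlog and optimal replacement rate. Items 1–3 concern services that each read one database.

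1. We design policies whose coefficient does not depend on $K$. It is $O(rR^2)$ for $h\ge11\sqrt r$, and at most $rR(R+1)(17r)^n$ without spare room.
2. For large $n$ and $3\le r\le n$, we construct networks with $R\le 3n^2$ and $K\ge r^{\Omega(n)}$ whose coefficient is $\Theta(rK)$ for all $h\le\sqrt r/60$. Thus $\sqrt r$ is the threshold between exponential and polynomial cost.
3. With $h$ of order $\sqrt r\log R$, we reduce the coefficient to $O(rR\log R)$. For $n\ge2r$ and $R\ge100r^2$, it can be $\Omega(rR)$ until $h$ is linear in $R$.
4. For services that read two databases, we give a four-node network whose coefficient is $\Theta(K)$ for all $h\le K/100$.

Section 2 gives the model. Section 3 presents the policies and Section 4 the lower bounds. Section 5 combines them, and Section 6 concludes. Table 1 lists the main symbols.

**Table 1: Table of Notations**

| Symbol | Description |
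|---|---|
| $n,\ R$ | Numbers of caches and of resources (nodes and links) |
| $K,\ F_k,\ F$ | Number of databases, size of database $k$, largest size |
| $S_i,\ h$ | Nominal storage of cache $i$, spare storage per cache |
| $r,\ \epsilon$ | Replication, capacity slack |
| $\bar Q,\ \varrho,\ \kappa_h$ | Backlog, replacement rate, tradeoff coefficient |

## 2 System Model

### 2.1 Network and Service Model

The network is a directed graph. Each node and each link is a *resource* $e$, with processing or transmission capacity $C_e>0$ per slot. A cloud node holds all databases, and $n$ other nodes are caches. A *placement* $x$ has $x_{i,k}=1$ if cache $i$ holds database $k$, and $x_{i,k}=0$ otherwise. It *fits with spare storage $h$* if

$$\sum_kF_kx_{i,k}\le S_i+h\qquad\text{for every cache } i.$$

Downloads that change the placement use a separate channel, as in [1].

A client $c$ has a source, a destination and a service. A service is a chain of functions, each of which combines live data with static objects from a specified database. It is a *single-database service* if all its functions read the same database. The augmented reality service of [1] is an example.

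An *efficient route* (ER) under $x$ selects a processing node for each function, and acyclic paths that take the live data through these nodes to the destination. For each function, it also selects an acyclic path from a holder of the required database to the processing node. A request of client $c$ on ER $\sigma$ puts load $\rho_e^{(c,\sigma)}$ on resource $e$.

The arrival vectors are bounded and i.i.d. over slots, with means $\lambda^{(c)}$.

**Definition 1.** An instance is *supportable with replication $r\ge1$ and slack $\epsilon\in(0,1)$* if there are distributions $\mathbb P(x)$ and $\mathbb P_{c,x}(\sigma)$ with

$$\sum_x\mathbb P(x)\sum_c\lambda^{(c)}\sum_\sigma\mathbb P_{c,x}(\sigma)\rho_e^{(c,\sigma)}\le(1-\epsilon)C_e\quad\text{for all }e. \tag{1}$$

Here $x$ ranges over placements that fit without spare storage and put each database in at most $r$ caches, and $\sigma$ ranges over ERs under $x$.

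For $r=n$, this is the condition of [1, Proposition 1] with strict inequalities.

### 2.2 Policy Space

In slot $t$, a policy with spare storage $h$ chooses a placement $x(t)$ that fits. It then observes the arrivals and assigns each request an ER under $x(t)$. It may be randomized, know the statistics, and use the entire past. It may keep any number of copies of a database.

Let $u_e(t)$ be the load assigned to $e$ in slot $t$, divided by $C_e$. The normalized virtual queues of [1] obey

$$Q_e(t+1)=[Q_e(t)-1+u_e(t)]^+,\qquad Q_e(0)=0. \tag{2}$$

### 2.3 Performance Metrics

The backlog and the replacement rate of a policy are

$$\bar Q=\max_e\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,Q_e(t),$$

$$\varrho=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\sum_{i,k}F_k[x_{i,k}(t+1)-x_{i,k}(t)]^+.$$

**Definition 2.** Let $\varrho_h(B)$ be the infimum of $\varrho$ over policies with spare storage $h$ and $\bar Q\le B$. The *tradeoff coefficient* is

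$$\kappa_h=\limsup_{B\to\infty}B\,\varrho_h(B).$$

**Remark 1.** Under any packet scheduler, the unfinished work assigned to $e$ is at least $C_eQ_e(t)$. Our lower bounds therefore also hold for this work, normalized by $C_e$. Our upper bounds, like [1, Proposition 3], concern virtual queues and policies that know the arrival rates.

## 3 Catalog-Independent Replacement

### 3.1 Cyclic Policies

We keep the frame structure of [1], but pass through a fixed sequence of placements within each frame.

**Lemma 1.** Consider a finite cyclic sequence of placements that fit with spare storage $h$, each with a stationary randomized route selection. Suppose that, under some positive time shares, every resource has mean load at most $(1-\epsilon)C_e$. Let $W$ be the volume downloaded in one cycle. Then there is a constant $\beta$ such that, for every large $T$, some policy has $\bar Q\le T+\beta$ and $\varrho\le W/T$. In particular, $\kappa_h\le W$.

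*Proof:* See Appendix A. ∎

It remains to find a cycle with few downloads.

### 3.2 Proposed Design

Assume that all services are single-database services, so that each client belongs to one database. An *option* for database $k$ is a set of at most $r$ caches that hold it, together with a compatible ER for each of its clients. A *configuration* selects one option for every database.

We identify a configuration with its 0/1 indicator vector. The convex hull $\mathcal Y$ of all configurations consists of the vectors $y=(y_k)$ in which each $y_k$ is a distribution on the options of $k$. The storage use $\mathbf s(y)\in\mathbb R^n$ and the mean normalized load $\boldsymbol\ell(y)\in\mathbb R^R$ are linear in $y$.

Drawing a placement and ERs according to (1) gives a random configuration. Its mean lies in

$$\{y\in\mathcal Y:\ \mathbf s(y)\le\mathbf S,\ \boldsymbol\ell(y)\le(1-\epsilon)\mathbf 1\}.$$

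Let $y^*$ be a vertex of this polytope. Write $\operatorname{ex}(y_k)$ for the size of the support of $y_k$ minus one, and call $k$ *split* if $\operatorname{ex}(y_k)>0$. Apart from nonnegativity, the polytope has $K$ equations and $n+R$ inequalities. Hence

$$\sum_k\operatorname{ex}(y^*_k)\le n+R. \tag{3}$$

Only the split databases will move. Moving them without overflowing a cache is a discrepancy problem, for which we use the following result.

**Fact 1** ([9, Theorem 1.1]). Any finite family of real vectors of Euclidean norm at most 1 has a signed sum of $\ell_\infty$-norm less than $3\sqrt{2\pi}$.

**Lemma 2.** Every $y\in\mathcal Y$ is a convex combination of configurations $z$ with $\|\mathbf s(z)-\mathbf s(y)\|_\infty\le11F\sqrt r$.

*Proof:* See Appendix B.1. ∎

### 3.3 Performance Analysis

**Theorem 1.** Consider an instance with single-database services that is supportable with replication $r$ and positive slack. Let $J=\lceil\log_2(n+R)\rceil$.

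(a) If $h\ge11F\sqrt r$, then $\kappa_h\le rF(n+R)(R+1)$.

(b) If $h\ge17F\sqrt r\,J$, then $\kappa_h\le rF(n+R)(J+2)$.

(c) If $h\ge F(n+R)$, then a fixed placement has finite backlog, so $\kappa_h=0$.

*Proof:* See Appendix B.2. ∎

**Theorem 2.** Under the assumptions of Theorem 1, if all databases have unit size, then $\kappa_0\le rR(R+1)(17r)^n$.

*Proof:* See Appendix B.3. ∎

These bounds do not depend on the catalog size, the cache sizes, the number of clients or the slack.

**Remark 2.** Using [6], or [7] and [8], in place of Fact 1 gives Theorem 1(a) with spare storage $O(Fr)$ or $O(F\sqrt n)$, respectively. For $r=\Theta(n)$, our threshold thus needs only classical discrepancy bounds.

## 4 Limits of Database Replacement

Call an instance *uniform* if two conditions hold. First, all database sizes, scaling factors, workloads and merging ratios equal 1, so that each transmission or processing step of a request has unit load. Second, every client has the same mean rate $\lambda$ and at most $A\lambda$ arrivals per slot, where $A\ge1$. Our constructions work for every arrival law of this kind.

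### 4.1 Cost of Switching

Every policy with $\bar Q<\infty$ satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,u_e(t)\le1\quad\text{for all }e, \tag{4}$$

as shown in Appendix C. Let $\mathcal H_t$ denote the history up to and including the choice of $x(t)$. The *long-run fraction* of an event is the limit superior of its time-averaged probability.

The next lemma says that a policy must switch often between two distant modes if each mode overloads a link.

**Lemma 3.** Let $\mathcal U_1,\dots,\mathcal U_m$ be disjoint groups of unit-size databases, and let $A\ge1$. For each $j$, let $e_j^0,e_j^1$ be links and let $\mathcal X_j^0,\mathcal X_j^1$ be disjoint sets of placements. Suppose that a policy with $\bar Q<\infty$ satisfies the following for all $j$ and $b\in\{0,1\}$.

(i) If $x(t)\in\mathcal X_j^b$, then $u_{e_j^b}(t)\ge f_j(t)$, for a random variable with $0\le f_j(t)\le2A$ and $\mathbb E[f_j(t)\mid\mathcal H_t]\ge3/2$.

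(ii) For a uniformly random index $j$, the event $x(t)\notin\mathcal X_j^0\cup\mathcal X_j^1$ has long-run fraction at most $1/6$.

(iii) For any $x\in\mathcal X_j^b$ and $x'\in\mathcal X_j^{1-b}$, at least $D$ cached copies of databases in $\mathcal U_j$ are present in $x$ and absent from $x'$.

Then
$$\varrho\ge\frac{mD}{208(\bar Q+A)}.$$

*Proof:* See Appendix C. ∎

### 4.2 Network Construction

Suppose that each database $k$ comes with two disjoint nonempty sets of caches $P_k^0$ and $P_k^1$. Let disjoint nonempty groups $\mathcal U_1,\dots,\mathcal U_m$ of databases be given. Write $x^b$ for the placement that stores every $k$ exactly at $P_k^b$.

We build a uniform instance in which every service has one function. The source and destination of a client are the same *access node*, which has no outgoing links. Processing must therefore take place there. Access nodes and gateways have no storage.

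- **Pair clients.** The cloud feeds a gateway $z$ through a link $e_*$ of capacity $\lambda/12$. For every two caches, there is an access node fed by both caches and by $z$. For each $k$ and each $(v,v')\in P_k^0\times P_k^1$, one client reads $k$ at the access node of $\{v,v'\}$.

- **Probe clients.** For each $j$ and $b$, the cloud feeds a gateway $z_j^b$ through a link $e_j^b$ of capacity $0.55\lambda|\mathcal U_j|$. For each $k\in\mathcal U_j$, choose a cache $v_k^b\in P_k^{1-b}$. One client reads $k$ at an access node fed by $v_k^b$ and $z_j^b$. Probes with the same two feeding nodes share an access node.

All other capacities equal twice the total arrival rate. The construction has two properties.

**(P1)** Suppose that $x^0$ and $x^1$ fit without spare storage and all $|P_k^b|\le r$. Then the instance is supportable with replication $r$ and slack $1/11$.

To see this, use each placement half of the time. Pair clients always find a cached copy. The link $e_j^b$ is used only under $x^b$, so its mean normalized load is $0.5/0.55=10/11$.

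**(P2)** Call a placement *covering* if every $k$ is stored throughout $P_k^0$ or throughout $P_k^1$. If $\bar Q<\infty$, non-covering placements have long-run fraction at most $1/12$.

Indeed, under a non-covering placement, some pair client finds neither of its caches holding its database. It must use $e_*$, whose conditional mean normalized load is then at least 12. The claim follows from (4).

### 4.3 Below the Threshold

We need sets $P_k^b$ for which all covering placements are close to $x^0$ or to $x^1$, despite the spare storage. The following matrix provides them.

**Lemma 4.** There are absolute constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $3\le r\le n$, there are a matrix $M$ with entries in $\{-1,0,1\}$, at most $n/2$ rows and $K$ columns, and a set $\mathcal U$ of $N$ columns, such that:

(a) every row sums to zero, and every column has between 1 and $r$ nonzero entries;

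(b) $N\ge\max\{K/4,n^3\}$, and every column in $\mathcal U$ has at least $r/32$ nonzero entries;

(c) if a set $Z$ of columns satisfies $\|M\mathbf 1_Z\|_\infty\le\sqrt r/60$, then $|Z\cap\mathcal U|\le N/10$ or $|Z\cap\mathcal U|\ge9N/10$.

One can arrange $K\ge r^{cn}$. Alternatively, one can arrange $K_0\le K\le8K_0$ for any prescribed $K_0\in[n^3,2^{n/8}]$.

*Proof:* See Appendix D. ∎

The construction starts with a Hadamard block, which forces $\Theta(r)$ columns to be almost all inside $Z$ or almost all outside it. This creates a gap of order $r$, while the permitted error is only of order $\sqrt r$. Further blocks then magnify the gap, and their relative errors form a convergent series.

**Theorem 3.** Let $n\ge n_0$ and $3\le r\le n$, and let $K$ be as in Lemma 4. There is a uniform instance with one-function services, at most $n$ caches, $R\le3n^2$ and $K$ databases that is supportable with replication $r$ and slack $1/11$, and has the following property. For $h\le\sqrt r/60$, every policy with spare storage $h$ and $\bar Q<\infty$ satisfies

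$$\varrho\ge\frac{rK}{40000(\bar Q+A)}.$$

Moreover, $rK/40000\le\kappa_h\le2rK$.

*Proof:* See Appendix E.1. ∎

We note three consequences.

(i) The nominal storage of this instance totals at most $rK$. A constant fraction of that volume must be downloaded every $O(\bar Q+A)$ slots, on average.

(ii) For $r=n$, the bound $nK/T$ of [1], counting only the nodes that cache, is order-optimal in $n$, $K$ and $T$ together. This holds for catalogs ranging from polynomial to exponential size.

(iii) On the same instance, spare storage $11\sqrt r$ lowers the coefficient to $O(rn^4)$, by Theorem 1(a).

### 4.4 Above the Threshold

The next result limits any improvement of Theorem 1(b) and (c).

**Theorem 4.** For every $r\ge1$ and even $m\ge2$, there is a uniform instance with one-function services, $2r$ caches and $R\le9r^2+10m$ that is supportable with replication $r$ and slack $1/11$, and has $\kappa_h\ge rm/416$ for all $h\le m/100$.

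*Proof:* See Appendix E.2. ∎

### 4.5 Services That Read Two Databases

Theorems 1 and 2 do not extend to general service chains.

**Theorem 5.** For every even $K\ge2$, there is a uniform instance with four nodes, five links, one cache of size $K/2$, $K$ databases and two-function services that is supportable with replication 1 and slack $1/51$, and has

$$K/1500\le\kappa_h\le K\qquad\text{for all }h\le K/100.$$

*Proof:* See Appendix E.3. ∎

## 5 Worst-Case Tradeoff

For $r\le n\le R$, let $\kappa^*$ be the supremum of $\kappa_h$ over instances with at most $n$ caches and at most $R$ resources. We require unit-size databases, single-database services, and supportability with replication $r$ and some positive slack. The catalog size is unrestricted.

**Corollary 1.** The following bounds hold, with absolute implied constants.

| Spare storage | Further conditions | $\kappa^*$ |
|---|---|---|
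| $h\le\sqrt r/60$ | $n$ large, $r\ge3$, $3n^2\le R\le2^n$ | $r^{\Theta(n)}$ |
| $h\ge11\sqrt r$ | none | $O(rR^2)$ |
| $17\sqrt r\lceil\log_22R\rceil\le h\le R/2000$ | $n\ge2r$, $R\ge100r^2$ | $\Omega(rR)$ and $O(rR\log R)$ |
| $h\ge2R$ | none | $0$ |

*Proof:* The first row follows from Theorems 2 and 3. The other upper bounds follow from Theorem 1. For the lower bound in the third row, apply Theorem 4 with the largest even $m\le(R-9r^2)/10$. This $m$ is at least $R/20$. ∎

## 6 Conclusions

We studied the coefficient in the backlog–replacement tradeoff of [1]. For single-database services with unit-size databases and polynomial network size, its worst case is exponential in the number of caches when spare storage is a small multiple of $\sqrt r$. It is polynomial when spare storage is a large multiple of $\sqrt r$. Services that read two databases can require catalog-wide replacement even with much more spare storage.

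We have not optimized the constants. In particular, for $r<3600$, Theorem 3 allows no additional whole database per cache. Just above the threshold, a factor of $R$ remains between Theorem 1(a) and Theorem 4. Our lower bounds use directed links and routing upon arrival, and do not cover networks with symmetric links or policies that defer requests.

## Appendix A: Cyclic Policies

Divide a frame of $T$ slots among the placements in their given order, with each length within 1 of its prescribed share. Repeat the frame forever. Then $\varrho\le W/T$.

Fix a resource $e$. The variables $u_e(t)$ are independent and lie in $[0,U]$, for a constant $U$ independent of $T$. Their means $\mu(t)$ have period $T$. For large $T$, these means sum to at most $(1-\epsilon/2)T$ over a period.

By (2), $Q_e(t)$ is the largest sum of $u_e(\tau)-1$ over a possibly empty interval ending at $t-1$. Write

$$u_e(\tau)-1=\big(\mu(\tau)-1+\epsilon/2\big)+\big(u_e(\tau)-\mu(\tau)-\epsilon/2\big).$$

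The first terms sum to at most 0 over a full period, and to at most $T$ over a shorter interval. They therefore contribute at most $T$.

For $\theta=4\epsilon/U^2$, Hoeffding's lemma gives
$$\mathbb E\exp\big(\theta(u_e(\tau)-\mu(\tau)-\epsilon/2)\big)\le1.$$
Apply the maximal inequality for nonnegative supermartingales in reverse time. The largest sum of the second terms exceeds $a>0$ with probability at most $e^{-\theta a}$, so its mean is at most $1/\theta$.

Thus $\bar Q\le T+\beta$ with $\beta=U^2/(4\epsilon)$. Taking $T=\lfloor B-\beta\rfloor$ gives $\kappa_h\le W$. ∎

## Appendix B: Catalog-Independent Bounds

### B.1 Proof of Lemma 2

Suppose first that all entries of $y$ are multiples of $2^{-b}$, where $b\ge1$. For each database, an even number of its entries are odd multiples. Pair the corresponding options.

The storage vectors of two paired options differ by a vector of Euclidean norm at most $F\sqrt{2r}$. By Fact 1, these differences, taken over all pairs of all databases, have a signed sum of $\ell_\infty$-norm at most $6F\sqrt{\pi r}\le11F\sqrt r$.

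Let $d$ be $+1$ on one option of each pair and $-1$ on the other, according to these signs, and 0 elsewhere. Both points $y\pm2^{-b}d$ lie in $\mathcal Y$, and their entries are multiples of $2^{-(b-1)}$. Their midpoint is $y$. Their storage vectors differ from $\mathbf s(y)$ by at most $2^{-b}\cdot11F\sqrt r$ in each coordinate. Induction on $b$ proves the claim for dyadic $y$, since $\sum_{b\ge1}2^{-b}=1$.

For general $y$, take dyadic points of $\mathcal Y$ tending to $y$. There are finitely many configurations, so along a subsequence the same set of configurations is used. Passing to the limit completes the proof. ∎

### B.2 Proof of Theorem 1

**Part (a).** Apply Lemma 2 to $y^*$. The resulting configurations fit with spare storage $11F\sqrt r$. Those with positive weight use only options in the support of $y^*$. By (3), they agree outside a set of at most $n+R$ databases.

By Carathéodory's theorem, $\boldsymbol\ell(y^*)$ is a convex combination of the load vectors of at most $R+1$ of them. Each transition between two of these downloads at most $rF(n+R)$. Lemma 1 gives the bound.

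**Part (b).** Halve the frame recursively $J$ times. We attach a point of $\mathcal Y$ to every interval, starting with $y^*$ at depth 0. At depth $j$, define

$$\phi_j(y_k)=\min\{1,\,2^{j-J}\operatorname{ex}(y_k)\}.$$

By (3), $\sum_k\phi_0(y_k^*)\le1$.

Consider an interval at depth $j<J$ with point $y$. List the support of each $y_k$ and cut it into two parts of mass $1/2$. Doubling the masses gives distributions $y_k^+$ and $y_k^-$ whose average is $y_k$. At most one option occurs in both, so

$$\operatorname{ex}(y_k^+)+\operatorname{ex}(y_k^-)\le\operatorname{ex}(y_k). \tag{5}$$

By concavity, the average of $\phi_{j+1}(y_k^+)$ and $\phi_{j+1}(y_k^-)$ is at most $\phi_j(y_k)$. The vector

$$\left(\frac{\mathbf s(y_k^+)-\mathbf s(y_k^-)}{2F\sqrt r},\ \frac{\phi_{j+1}(y_k^+)-\phi_{j+1}(y_k^-)}2\right)$$

has squared norm at most $1/2+1/4$. Apply Fact 1 to these vectors. Give $y_k^+$ to the first half-interval and $y_k^-$ to the second if the sign of $k$ is positive, and do the opposite otherwise.

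Since $3\sqrt{2\pi}<8$, the storage in each half exceeds that of the parent by at most $8F\sqrt r$ per cache. Likewise, $\sum_k\phi_{j+1}$ in each half exceeds the parent's $\sum_k\phi_j$ by at most 8.

At depth $J$, the sum $\sum_k\phi_J$ counts the split databases. Each final interval therefore has at most $1+8J$ of them. Let each run once through its options, in the prescribed proportions. At all times, every cache exceeds its nominal storage by at most

$$8F\sqrt r\,J+F(1+8J)\le17F\sqrt r\,J.$$

The time average of the configurations is $y^*$.

Database $k$ changes option only at the midpoint of an interval of depth less than $J$ on which it is split, inside a final interval, or at the frame boundary. By (5), there are at most $\operatorname{ex}(y_k^*)$ changes at each of the $J$ depths, and at most that many inside final intervals. The boundary adds one change, and only if $k$ is split in $y^*$. By (3), the total is at most $(J+2)(n+R)$. Each change downloads at most $rF$, so Lemma 1 applies.

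**Part (c).** Store each database at every cache used by an option in the support of $y_k^*$. By (3), this needs spare storage at most $F(n+R)$. Select routes according to $y^*$, and apply Lemma 1 with $W=0$. ∎

### B.3 Proof of Theorem 2

Let $\Pi$ be the convex hull of the configurations that fit without spare storage, and put $\Gamma=(17r)^n$.

**Edges of $\Pi$.** We claim that the endpoints $y,y'$ of an edge differ in at most $\Gamma$ databases.

Let $\Delta$ be the set of databases in which they differ. For $k\in\Delta$, let $v_k=\mathbf s(y'_k)-\mathbf s(y_k)$. This is an integer vector with $\|v_k\|_1\le2r$. Put $d=\sum_{k\in\Delta}v_k$. For each coordinate $i$, append $|d_i|$ unit vectors in that coordinate, with sign opposite to $d_i$. The resulting list sums to zero.

The Steinitz lemma [14] says that, for any norm on $\mathbb R^n$, a zero-sum list of vectors of norm at most 1 can be ordered so that all partial sums have norm at most $n$. Here the partial sums can thus be kept in the $\ell_1$-ball of radius $2rn$. The number of integer points in that ball is at most

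$$2^n\binom{2rn+n}{n}\le\big(2e(2r+1)\big)^n\le\Gamma.$$

A zero-sum list longer than $\Gamma$ therefore repeats a partial sum, and splits into two shorter zero-sum lists. Repeating this, we partition our list into zero-sum blocks of size at most $\Gamma$.

If $|\Delta|>\Gamma$, the databases of some block form a nonempty proper subset $\Delta_1$ of $\Delta$. In each coordinate $i$, the sum of $v_k$ over $\Delta_1$ lies between 0 and $d_i$. The same holds for $\Delta\setminus\Delta_1$.

Starting from $y$, switch to the options of $y'$ either on $\Delta_1$ only or on $\Delta\setminus\Delta_1$ only. This gives two further configurations that fit, with the same midpoint as $y$ and $y'$. Both must lie on the edge, which is impossible for 0/1 vectors other than its endpoints. This proves the claim.

**Choice of the cycle.** By Definition 1, the polytope $\{y\in\Pi:\boldsymbol\ell(y)\le(1-\epsilon)\mathbf1\}$ is nonempty. Take one of its vertices $\hat y$, and let $\mathcal F$ be the face of $\Pi$ containing $\hat y$ in its relative interior. Then $\dim\mathcal F\le R$. Otherwise, we could move from $\hat y$ in two opposite directions within $\mathcal F$ without changing $\boldsymbol\ell$.

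The directions of $\mathcal F$ are spanned by at most $R$ of its edges. Hence all vertices of $\mathcal F$ agree outside a set of at most $R\Gamma$ databases. By Carathéodory's theorem, $\hat y$ is a convex combination of at most $R+1$ of them. Lemma 1 applies with $W\le(R+1)rR\Gamma$. ∎

## Appendix C: Cost of Switching

We first prove (4). By (2), $\sum_{t<T}u_e(t)\le T+Q_e(T)$. The queue falls by at most 1 per slot. So if $\mathbb E\,Q_e(T)\ge\delta T$, with $0<\delta\le1$, then $\sum_{t\le2T}\mathbb E\,Q_e(t)\ge\delta^2T^2/2$. When $\bar Q<\infty$, this is impossible for large $T$. Hence $\mathbb E\,Q_e(T)/T\to0$, which gives (4).

For Lemma 3, put $\theta=24(\bar Q+1)$ and $V=\theta+2A$. Call the pair $(j,t)$ *regular* if

$$x(t)\in\mathcal X_j^0\cup\mathcal X_j^1\quad\text{and}\quad Q_{e_j^0}(t)+Q_{e_j^1}(t)\le\theta.$$

By (ii) and Markov's inequality, irregular pairs have long-run fraction at most $1/6+1/12=1/4$.

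Fix $j$. Let $b(t)$ be the index of the set $\mathcal X_j^b$ visited most recently up to time $t$, with $b(t)=0$ before the first visit. Writing $e=e_j^{b(t)}$, define

$$\Phi(t)=\min\{Q_e(t),V\},\qquad\Psi(t)=\min\{Q_e(t+1),V\}.$$

Always $\Psi(t)-\Phi(t)\ge-1$. If $(j,t)$ is regular, then $Q_e(t)+f_j(t)\le V$, so $\Psi(t)-\Phi(t)\ge f_j(t)-1$. This has conditional mean at least $1/2$, and regularity is determined by $\mathcal H_t$. Finally,

$$\Phi(t+1)\ge\Psi(t)-V\mathbf 1_{\{b(t+1)\ne b(t)\}}.$$

Sum over $t<T$ and over $j$, and use $0\le\Phi\le V$. The expected total number of index changes is at least

$$\frac{mT}{V}\left(\frac34\cdot\frac12-\frac14-o(1)\right)=\frac{mT}{8V}(1-o(1)).$$

By (iii), each change for group $j$, except possibly the first, requires $D$ downloads of its databases since the last visit to the other set. These time intervals are disjoint for fixed $j$, and the groups are disjoint. Since $V\le26(\bar Q+A)$, the lemma follows. ∎

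## Appendix D: The Matrix Construction

Let $q=2^p$ be the largest power of two not exceeding $\max\{1,r/16\}$. Then $q>r/32$ and $q+2\le r$. Also $q\le n/16$ for large $n$. Put $\eta=\lfloor\sqrt r/60\rfloor$. Since $\eta$ is an integer,

$$\eta\le\eta^2\le q/100. \tag{6}$$

We build $M$ in steps. New columns are zero in all old rows, and unspecified entries are zero. At each step we maintain a set of columns called the *counter*.

Fix a set $Z$ with $\|M\mathbf1_Z\|_\infty\le\sqrt r/60$ in the final matrix. By integrality, this norm is at most $\eta$. The *level* of a counter is the fraction of its columns that belong to $Z$.

### D.1 Building Blocks

**Seed.** Take the Sylvester–Hadamard matrix of order $q$ and delete its all-ones row. The remaining rows sum to zero. All $q$ columns form the first counter. If its level is $\tau$, orthogonality and (6) give

$$q^2\tau(1-\tau)\le(q-1)\eta^2\le q^2/100.$$

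Hence $\tau$ is within $1/50$ of 0 or 1.

**Doubling step.** Let the current counter have $L$ columns. Add two sets of $L$ columns and two rows. Both rows are $-1$ on the current counter. The first is $+1$ on the first new set, and the second is $+1$ on the second. The union of the two sets is the new counter.

Each new set meets $Z$ in a number of columns within $\eta$ of that of the old counter. The level therefore changes by at most $\eta/L$.

**Amplifying step.** Alon and Vu [11] proved that there are invertible $q\times q$ 0/1 matrices whose inverse has an entry of absolute value at least $q^{q/2}2^{-(2+o(1))q}$. Fix an absolute constant $q_0\ge32$ such that this is at least $q^{q/3}$ for $q\ge q_0$. We use the present step only when $q\ge q_0$.

Permute the rows and columns of such a matrix, and negate some columns. This gives a matrix $G$ with entries in $\{-1,0,1\}$ such that the first column $\gamma$ of $G^{-1}$ is nonnegative, and $\chi=\gamma_1\ge q^{q/3}$ is the largest absolute value of an entry of $G^{-1}$.

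Let the current counter have $L\ge q$ columns, and put $g_j=\lceil L\gamma_j\rceil$. Add $q$ rows. For each $j$, add $g_j$ columns equal to column $j$ of $G$ on these rows. In the first new row, put $-1$ on the current counter.

The new row sums form the integer vector $G(g-L\gamma)$, whose entries have absolute value at most $q$. Cancel them with at most $q$ filler columns per row, each having a single entry $\pm1$. The new counter consists of the $g_1$ copies of the first column of $G$.

Suppose $Z$ contains $w$ columns of the old counter and $z_j$ copies of column $j$. The new rows give

$$\|Gz-(w,0,\dots,0)^{\mathsf T}\|_\infty\le\eta+q\le2q.$$

Multiplying by $G^{-1}$ yields $|z_1-\chi w|\le2\chi q^2$. Also $|g_1w/L-\chi w|\le1$. The level thus changes by

$$\left|\frac{z_1}{g_1}-\frac wL\right|\le\frac{2\chi q^2+1}{\chi L}\le\frac{3q^2}{L}.$$

### D.2 Composition

For integers $a,d\ge0$ with $aq+2d\le n/4$, perform the following operations in order:

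1. Start with the seed and make $p+10$ doubling steps, reaching counter size $1024q^2$.
2. Make $a$ amplifying steps.
3. Make $p+1+d$ doubling steps.
4. Add $q-1$ rows that are $+1$ on the first set and $-1$ on the second set of the last doubling step.

Let $\mathcal U$ be the last counter and $N$ its size. For large $n$, the number of rows satisfies

$$2(q-1)+4p+22+aq+2d\le n/2.$$

Every row sums to zero. Every column has between 1 and $q+2$ nonzero entries, and those in $\mathcal U$ have exactly $q$. This proves (a) and the last assertion of (b).

Counter sizes at least double at each step. The seed and each step add at most $2q$ times as many columns as the new counter contains. If $L_*$ is the counter size after operation 2, there are thus at most $4qL_*$ columns at that point. Operation 3 adds at most $2N$ columns, and $N\ge2qL_*$. Hence $K\le4N$.

By (6), all doubling steps together change the level by at most $2\eta/q\le1/50$. All amplifying steps together change it by at most $6q^2/(1024q^2)<1/100$. Including the seed, the final level is within $1/20$ of 0 or 1. This proves (c).

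### D.3 Catalog Size

If $q\ge q_0$, take $a=\lfloor n/(4q)\rfloor\ge n/(8q)$ and $d=0$. Since $q^2\ge32q>r$,

$$N\ge\chi^a\ge q^{n/24}\ge r^{n/48}.$$

If $q<q_0$, then $r<32q_0$. Taking $a=0$ and $d=\lfloor n/8\rfloor$ gives $N\ge2^{n/8}$. In both cases $K\ge N\ge r^{cn}$ for an absolute $c>0$, and $N\ge n^3$ for large $n$.

For a prescribed $K_0\in[n^3,2^{n/8}]$, take $a=0$. Then $N=2^{11}q^32^d$, and $2^{11}q^3\le n^3$. The least $d\ge0$ with $N\ge K_0$ satisfies $d\le n/8$ and $N<2K_0$. Hence $K_0\le K\le8K_0$. ∎

## Appendix E: Lower Bounds

### E.1 Proof of Theorem 3

Take $M$ and $\mathcal U$ from Lemma 4. Create a database for each column, and two caches $(i,+1)$ and $(i,-1)$ for each row $i$. Give both caches nominal storage $S_i$, equal to half the number of nonzero entries in row $i$. Define

$$P_k^0=\{(i,M_{ik}):M_{ik}\ne0\},\qquad P_k^1=\{(i,-M_{ik}):M_{ik}\ne0\}.$$

Apply Section 4.2 with the single group $\mathcal U$. There are at most $n(n-1)/2$ pair access nodes and $2n$ probe access nodes, so $R\le2n^2+5n+7\le3n^2$.

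Since the rows sum to zero, $x^0$ and $x^1$ fill every cache exactly. By (P1), the instance is supportable with slack $1/11$. Alternating between these placements gives $\kappa_h\le2rK$, by Lemma 1.

Now consider a covering placement that fits with spare storage $h\le\sqrt r/60$. For each $k$, choose one of $P_k^0,P_k^1$ on which it is fully stored, and call those copies *required*. Let $Z$ be the set of databases for which $P_k^1$ is chosen. For $\nu=\pm1$, cache $(i,\nu)$ holds exactly

$$S_i-\nu\,(M\mathbf1_Z)_i$$

required copies. Considering both signs gives $\|M\mathbf1_Z\|_\infty\le h$. By Lemma 4(c), at least $0.9N$ databases in $\mathcal U$ make the same choice $b$.

The total number of required copies equals the total nominal storage. There are therefore at most $nh\le N/20$ other copies. So the placement belongs to the set $\mathcal X^b$ of placements in which at least $0.85N$ databases of $\mathcal U$ are stored exactly at $P_k^b$.

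The sets $\mathcal X^0$ and $\mathcal X^1$ are disjoint. We check Lemma 3 with $m=1$.

- In $\mathcal X^b$, at least $0.85N$ probes must use $e_1^b$. Their normalized load is at most $A/0.55\le2A$, and its conditional mean is at least $0.85/0.55>3/2$. This gives (i).
- Every covering placement lies in $\mathcal X^0\cup\mathcal X^1$, so (P2) gives (ii).
- Between a placement in $\mathcal X^0$ and one in $\mathcal X^1$, at least $0.7N$ databases move from one of their two disjoint sets to the other. Thus (iii) holds with $D=0.7Nr/32\ge rK/183$.

Since $183\cdot208<40000$, the bound on $\varrho$ follows. Letting $B\to\infty$ in Definition 2 gives the bound on $\kappa_h$. ∎

### E.2 Proof of Theorem 4

Take two disjoint sets $\mathcal N^0,\mathcal N^1$ of $r$ caches, each cache of size $m/2$, and $m$ databases. For half of the databases, let $(P_k^0,P_k^1)=(\mathcal N^0,\mathcal N^1)$. For the other half, reverse the two sets.

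Apply Section 4.2 with every database forming its own group. Choose all probe caches $v_k^b$ from two fixed caches, one in each set. Then $R=8r^2-2r+3+10m\le9r^2+10m$, and (P1) applies.

Let $\mathcal X_k^b$ consist of the placements that store $k$ throughout $P_k^b$, at no more than $r/2$ caches of $P_k^{1-b}$, and not at $v_k^b$. Conditions (i) and (iii) of Lemma 3 hold, with $D=r/2$.

In a covering placement, choose required copies as in Appendix E.1. At most $m/2+h$ databases choose either set of caches, so at least $m/2-h$ choose each. Every cache thus holds at most $2h$ copies that are not required, and there are at most $2rh$ such copies in total.

At most $4h$ databases have such a copy at one of the two probe caches. At most $4h$ databases have more than $r/2$ such copies. Hence the placement lies in $\mathcal X_k^0\cup\mathcal X_k^1$ for all but $8h\le m/12$ databases $k$. Together with (P2), this gives (ii). Lemma 3 yields $\kappa_h\ge rm/416$. ∎

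### E.3 Proof of Theorem 5

The nodes are a cache $v$ of size $K/2$, the cloud $o$, and destinations $d_0,d_1$. The links are $(v,o)$, $(v,d_0)$, $(v,d_1)$, and $e^b=(o,d_b)$ for $b=0,1$.

Split the databases into equal halves $\mathcal K_0,\mathcal K_1$, and put $N=(K/2)^2$. For each $b$ and each ordered pair $(k,k')\in\mathcal K_b^2$, create a client from $v$ to $d_b$ whose two functions read $k$ and $k'$. The links $e^b$ have capacity $0.51N\lambda$. All other capacities equal four times the total arrival rate.

Alternate equally between caching $\mathcal K_0$ and caching $\mathcal K_1$. Process requests for the cached half at $v$, and the others at $o$. Each link $e^b$ then has mean normalized load $50/51$. This proves supportability, and Lemma 1 gives $\kappa_h\le K$.

Now consider any policy with $h\le K/100$ and $\bar Q<\infty$. Let $\alpha_b$ be the cached fraction of $\mathcal K_b$, so that $\alpha_0+\alpha_1\le1.02$.

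If either database of a request is missing from $v$, its ER contains a directed walk from $o$ to $d_b$. This walk must use $e^b$. The resulting normalized load on $e^b$ is at most $2A$ and has conditional mean $(1-\alpha_b^2)/0.51$. By (4), the time average of $\mathbb E[\alpha_0^2+\alpha_1^2]$ has limit inferior at least $0.98$.

Let $\mathcal X^b$ consist of the placements that fit and have $\alpha_{1-b}\ge2/3$. These two sets are disjoint. We have $\alpha_0^2+\alpha_1^2\le1.02$ always, and $\alpha_0^2+\alpha_1^2\le0.68$ outside $\mathcal X^0\cup\mathcal X^1$. Placements outside this union therefore have long-run fraction at most $0.04/0.34<1/6$.

In $\mathcal X^b$ we have $\alpha_b<0.36$, so the conditional mean load above exceeds $3/2$. Passing from either set to the other requires at least $(2/3-0.36)K/2\ge K/7$ downloads. Lemma 3, with all databases in one group, gives $\kappa_h\ge K/1456\ge K/1500$. ∎
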